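# Attainable Convergence Rates in Conditional Moment Models and the Centering of Nonclassical Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instrumental variable methods for nonclassical measurement error assume that a known location functional of the error, such as its mean, median or mode, is zero. Song (2011) states root-$n$ and $n^{-1/4}$ rates under high-level conditions, without distinguishing among these functionals. We classify the smooth location-scale equivariant functionals by whether they allow polynomial rates. Unless the functional locally minimizes an even power of the error, every estimator of the instrumental variable slope fails to attain any polynomial rate on a residual set of fixed, smooth error distributions. This holds whenever the latent joint density is infinitely smooth in the regressor, subject to integrability and relevance conditions. With a normal first stage, it also holds for the unknown function in the weak metric. Conversely, under even-power centering, a normal first stage, and moment and rank conditions, a two-stage estimator attains $n^{-1/2}$ for the slope and $\sqrt{\log n/n}$ in the weak metric. We also construct a smooth, identified model with a nonnormal first stage in which only the mean allows a polynomial rate for the slope.

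**Key Words:** Conditional moment restrictions, nonclassical measurement error, instrumental variable, location functional, lower bound

## 1 Introduction

This paper concerns the conditional moment restriction

$$E[Y_1-h_0(Y_2)\mid X]=0, \tag{1}$$

where $Y_1$ is an outcome, $X$ is an instrument, and the scalar regressor $Y_2$ is seen only through a measurement $Y_2^*$. The distribution of the error $Y_2^*-Y_2$ may depend on $Y_2$. Its location is fixed by a known functional $M$:

$$M[f_{Y_2^*\mid Y_2}(\cdot\mid y)]=y\quad\text{for all }y. \tag{2}$$

Newey and Powell (2003) and Ai and Chen (2003) study (1) when $Y_2$ is observed. Hu and Schennach (2008) introduce (2) and show that the mean, the mode or a quantile serves equally well for identification. Song (2011) combines the two frameworks. Under high-level conditions, his Theorems 4.2 and 5.1 state a rate faster than $n^{-1/4}$ for $h_0$ in a weak metric and the root-$n$ rate for finite dimensional parameters. His application to Engel curves takes $Y_2$ to be normal given $X$.

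We ask which functionals $M$ allow such rates. The answer involves the *even-power centers*

$$M_{2k}[f]=\arg\min_m\int(u-m)^{2k}f(u)\,du,\qquad k=1,2,\ldots,$$

of which $M_2$ is the mean. Call the joint distribution of the outcome, the instrument and the true regressor the *design*. For estimating a slope, smooth equivariant functionals fall locally into three classes.

| Centering | Rate for the slope |
|---|---|
| Mean | Root-$n$ by ordinary instrumental variables, given finite variances and a relevant instrument |
| $M_4,M_6,\ldots$ | Root-$n$ with a normal first stage, under moment and rank conditions (Theorem 4.1); no polynomial rate in one smooth, identified design (Theorem 3.3) |
| Any other, including the median, mode and trimmed means | No polynomial rate in any design that is smooth in the sense of Assumption 3.1 (Theorem 3.2) |

The negative results are pointwise. For each estimator, the failure occurs at a residual set of fixed error distributions, even if the design is known up to the location and scale of the regressor. With a normal first stage, the same division applies to $h_0$. Song's weak-metric rate improves to $\sqrt{\log n/n}$ for even-power centers, and for the other functionals it cannot be replaced by any power of $n$.

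The closest lower bounds concern additive errors. Fan (1991), Hall and Lahiri (2008), and Dattner, Reiß and Trabs (2016) obtain slow rates for distribution functions, fractional moments or quantiles in deconvolution. Chen, Gu and Kwon (2025) rule out polynomial minimax rates for regression on a nonanalytic function of a variable observed with normal noise. In our problem the regression may be linear, and its slope would be root-$n$ estimable under any centering if the error were classical. For nonclassical errors, Evdokimov and Zeleneev (2024) derive rates when the error variance shrinks. We know of no earlier classification of the functionals in (2).

Several ingredients are borrowed. The links among convex level sets, estimating equations and power functions come from the theory of elicitation (Weber (2006), Steinwart, Pasin, Williamson and Zhang (2014), Bellini and Bignozzi (2015)). Our Lemma A.1 is a smooth, local version of them. Bickel and Ritov (1988) use undetectable oscillations to move a nonlinear functional, and Ritov and Bickel (1990) obtain slow rates at fixed distributions. Theorem 3.3 exploits nearly incomplete instruments, as do Canay, Santos and Shaikh (2013). Our estimator uses cross moments of the outcome and the measurement, as in Hausman, Newey, Ichimura and Powell (1991) and Schennach (2007).

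Section 2 sets out the model. Section 3 gives the lower bounds, Section 4 gives the estimator, and Section 5 concludes. Proofs are collected in the Mathematical Appendix.

## 2 Model and Centering Functionals

The data are $n$ independent copies of $(Y_1,Y_2^*,X)$, with $X\in[0,1]$. Let $\mathcal S$ be the real Schwartz space, with norms

$$\|g\|_s=\max_{j\le s}\sup_u\,(1+|u|)^s|g^{(j)}(u)|,\qquad s=0,1,\ldots.$$

For $\alpha>0$, write $D_\alpha g=\alpha^{-1}g(\cdot/\alpha)$.

**Assumption 2.1** (i) $Y_1$, $Y_2^*$ and $X$ are mutually independent given $Y_2$. (ii) $Y_2^*$ has a conditional density given $Y_2$ that satisfies (2).

**Assumption 2.2** (i) $M$ is continuous on an open set $\mathcal O\subset\mathcal S$. Its iterated directional derivatives of all orders exist and are jointly continuous in the point and the directions. (ii) For every density $f\in\mathcal O$, $a\in\mathbb R$ and $\alpha>0$, the density $(D_\alpha f)(\cdot-a)$ lies in $\mathcal O$, and $M$ assigns it the value $a+\alpha M[f]$.

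Assumption 2.1 is Song's Assumptions 3.2 and 3.5 without additional covariates. Assumption 2.2 covers quantiles at which the density is positive, unique nondegenerate modes, trimmed means, expectiles, and minimizers of $\int|u-m|^qf(u)\,du$ for $q>1$. Each is built from smooth scalar equations with nondegenerate roots, so the implicit function theorem applies.

A density $f$ is *centered* if $M[f]=0$. Throughout, fix a strictly positive centered density $f_*\in\mathcal O$. We say that $M$ is $M_{2k}$ *near* $f_*$ if the two agree on all densities in a neighborhood of $f_*$. This forces the influence function of $M$ at $f_*$ to be a polynomial. It therefore fails for quantiles, the mode, trimmed means, expectiles other than the mean, and all powers $q$ other than even integers.

The parameters of interest are

$$h_0(y)=E[Y_1\mid Y_2=y],\qquad \theta_0=\frac{\operatorname{Cov}(Y_1,X)}{\operatorname{Cov}(Y_2,X)}.$$

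When $h_0$ is linear, $\theta_0$ is its slope. By Assumption 2.1(i), $h_0$ solves (1), and under completeness it is the only solution. Thus this exclusion restriction leaves no endogeneity in the mean, a point that DiTraglia and García-Jimeno (2019) make for binary regressors. Our lower bounds remain valid in any larger model.

As in Ai and Chen (2003) and Song (2011), the weak metric is

$$\|h-h_0\|_w^2=E\big[\,E[h(Y_2)-h_0(Y_2)\mid X]^2\,\big].$$

Finally, a variable has a *normal first stage* if it equals $\pi_0+\pi_1X+\sigma\varepsilon$, where $\pi_1\neq0$, $\sigma>0$, $\varepsilon$ is standard normal and independent of $X$, and $X$ has a density bounded away from zero and infinity on $[0,1]$.

## 3 Identification and Lower Bounds

### 3.1 Parameter Space and Identification

We fix the design up to an affine transformation of the regressor. Let $V=(Y_1,X)$, and let $(V,Z)$ have a known distribution.

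**Assumption 3.1** (i) $Y_1$ and $X$ are independent given $Z$, $E|Y_1|<\infty$, and $Z$ has moments of all orders. (ii) $\operatorname{Cov}(Z,X)$ and $\operatorname{Cov}(Y_1,X)$ are nonzero. (iii) $(V,Z)$ has a density $f_{VZ}$ with respect to the product of a $\sigma$-finite measure $\nu$ and Lebesgue measure. It is infinitely differentiable in $z\in\mathbb R$, and $\iint|\partial_z^Kf_{VZ}|\,dz\,d\nu<\infty$ for every $K$.

A *structure* is a pair $\beta=(\tau,f)$. Here $\tau(z)=\tau_0+\tau_1z$ with $|\tau_0|<1$ and $1/2<\tau_1<2$, and $f=(f_z)_{z\in\mathbb R}$ is a family of centered densities. It generates

$$Y_2=\tau(Z),\qquad Y_2^*=Y_2+e,\qquad e\mid(V,Z=z)\sim f_z.$$

Every structure satisfies Assumption 2.1. Write $P_\beta$ for the distribution of the data.

A *ball* is a set $\mathcal U=\{g\in\mathcal S:\|g-f_0\|_N\le\rho\}\subset\mathcal O$, where $f_0$ is a centered density and $\rho>0$. Let $\mathcal B(\mathcal U)$ consist of the structures for which $z\mapsto f_z$ is smooth,

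$$\sup_z\|f_z-f_0\|_N<\rho,\qquad\text{and}\qquad |f|_s\equiv\max_{j\le s}\sup_z\|\partial_z^jf_z\|_s<\infty\ \text{ for all }s.$$

Give $\mathcal B(\mathcal U)$ the topology of the norms $|\cdot|_s$ and of $(\tau_0,\tau_1)$. It is a nonempty open subset of a complete metric space. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense, and so are their countable intersections.

Suppose that $E[g(Z)\mid X]=0$ implies $g(Z)=0$ for bounded $g$, as it does with a normal first stage. Then the data determine the distribution of $Y_2^*$ given $Z$, and (2) determines $\tau$. So $\theta_0$ and $h_0$ are identified throughout $\mathcal B(\mathcal U)$. Song also requires the measurement operator to be one-to-one. The next theorem shows that imposing this does not affect our results.

**Theorem 3.1** *Under Assumption 2.2, for every ball $\mathcal U$, the operator*

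$$(L_\beta g)(w)=\int f_z(w-\tau(z))\,g(z)\,dz$$

*is one-to-one on $L^1(\mathbb R)$ for a residual set of $\beta\in\mathcal B(\mathcal U)$.*

### 3.2 Convergence Rates

An estimation error $\ell_n$ has *no polynomial rate* at $\beta$ if

$$\limsup_{n\to\infty}P_\beta(\ell_n>n^{-\eta})\ge1/3\quad\text{for every }\eta>0.$$

In particular, $\ell_n$ is not $O_p(n^{-\eta})$ for any $\eta>0$. Estimators may use $M$, $\mathcal U$ and the distribution of $(V,Z)$.

**Theorem 3.2** *Let Assumption 2.2 hold, and suppose that $M$ is not an even-power center near $f_*$. Then every neighborhood of $f_*$ contains a ball $\mathcal U$ with the following properties, for every design satisfying Assumption 3.1.*

*(i) For every sequence of estimators $\hat\theta_n$, the error $|\hat\theta_n-\theta_0|$ has no polynomial rate at a residual set of $\beta\in\mathcal B(\mathcal U)$.*

*(ii) If $Z$ has a normal first stage, the same is true of $\|\hat h_n-h_0\|_w$, for every sequence of estimators $\hat h_n$ whose realizations have at most polynomial growth.*

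The simplest example is

$$Z=X+\varepsilon,\qquad Y_1=Z+U, \tag{3}$$

where $X$ is uniform, $\varepsilon$ and $U$ are standard normal, and the three are independent. By Theorem 3.1 and the injectivity of normal convolution, a residual set of structures satisfies Song's identifying Assumptions 3.2–3.5. Yet under median or mode centering, whatever sieves are used, his rates for $\theta_0$ and $h_0$ fail on a residual set.

The next theorem separates the mean from the other even-power centers.

**Theorem 3.3** *There is a design satisfying Assumption 3.1 with the following properties. The outcome is binary, $h_0$ is linear, and the integral operators with kernels $f_{Z\mid X}$ and $f_{X\mid Z}$ are one-to-one on $L^1[0,1]$. If $M$ satisfies Assumption 2.2 and is not the mean near $f_*$, then every neighborhood of $f_*$ contains a ball for which the conclusion of Theorem 3.2(i) holds in this design.*

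Under mean centering, $\operatorname{Cov}(Y_2^*,X)=\operatorname{Cov}(Y_2,X)$. The ordinary instrumental variable estimator is therefore root-$n$ consistent in the same design.

## 4 Two-Stage Estimation under Even-Power Centering

Let $M=M_{2k}$ and $p=2k-1$, so that (2) reads $E[(Y_2^*-Y_2)^p\mid Y_2]=0$. The design is now unknown. For $0\le i\le p$, define

$$H_i(y)=E[Y_1^i\mid Y_2=y],\qquad m_i(y)=E[(Y_2^*)^i\mid Y_2=y].$$

**Assumption 4.1** $Y_2$ has a normal first stage, and $\gamma^0=(\pi_0,\pi_1,\sigma^2/\pi_1)$ lies in a known compact set $\Gamma\subset\mathbb R^3$.

**Assumption 4.2** (i) $E[Y_1^{2p}+(Y_2^*)^{2p}\mid Y_2=y]$ is bounded by a polynomial in $y$. (ii) The functions $H_i$ and $m_i$ are continuously differentiable. (iii) $h_0$ belongs to the set $\mathcal H$ of continuous functions with $|h(y)|\le C_0(1+|y|)^{C_0}$, where $C_0$ is known.

**Assumption 4.3** The functions $H_0,\ldots,H_p$ are linearly independent.

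Assumption 4.3 holds if $h_0$ is nonconstant and $Y_1-h_0(Y_2)$ is independent of $Y_2$, because $H_i$ is then a monic polynomial of degree $i$ in $h_0$.

Under normality, multiplication by the unobserved $Y_2$ inside a conditional expectation can be replaced by a differential operator in $x$. The first stage estimates the coefficients of that operator. Let $\tilde Y_1(x)$ and $\tilde Y_2^*(x)$ be the values at the observation whose instrument is nearest to $x$. Put

$$\omega_t(x)=x^p(1-x)^pe^{tx},\qquad A_\gamma^*=\gamma_1+\gamma_2x-\gamma_3\partial_x,$$

$$\hat G_i(\gamma,t)=\sum_{j=0}^p\binom pj(-1)^j\int_0^1\tilde Y_1(x)^i\,\tilde Y_2^*(x)^{p-j}\,\big[(A_\gamma^*)^j\omega_t\big](x)\,dx.$$

Let $\hat\gamma$ minimize $\|\hat G(\gamma)\|^2\equiv\sum_{i=0}^p\int_0^1\hat G_i(\gamma,t)^2dt$ over $\Gamma$.

In the second stage, let $\hat\theta_n$ be the least squares slope of $Y_1$ on $X$, divided by $\hat\gamma_2$. Let $\hat r$ be the $L^2[0,1]$ projection of $\tilde Y_1$ on the polynomials of degree at most $\log n$. With $\phi$ the standard normal density, set

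$$\hat Sh(x)=\int h\big(\hat\gamma_1+\hat\gamma_2x+|\hat\gamma_2\hat\gamma_3|^{1/2}u\big)\phi(u)\,du.$$

Let $\hat h_n$ minimize $\|\hat Sh-\hat r\|_{L^2[0,1]}$ over $\mathcal H$ to within $1/n$.

**Theorem 4.1** *Let $M=M_{2k}$. Under Assumptions 2.1 and 4.1–4.3,*

*(i) $|\hat\gamma-\gamma^0|+|\hat\theta_n-\theta_0|=O_p(n^{-1/2})$;*

*(ii) $\|\hat h_n-h_0\|_w=O_p\big(\sqrt{\log n/n}\big)$.*

In design (3), if $M=M_{2k}$ on the densities in $\mathcal U$, every structure in $\mathcal B(\mathcal U)$ satisfies these assumptions with a common $\Gamma$ and $C_0$. Hence the exception for even-power centers in Theorem 3.2 is exact.

## 5 Summary and Concluding Remarks

Centering conditions that are interchangeable for identification differ sharply for estimation. Among smooth equivariant functionals, only the mean allows a polynomial rate for the slope in all smooth designs with finite variances. A normal first stage adds exactly the higher even-power centers, under the conditions of Section 4, and then gives a nearly parametric rate in the weak metric.

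The lower bounds have two limitations. The residual set depends on the estimator, as it must, and the failure is established along a subsequence of sample sizes. Also, designs with only finitely many derivatives are not covered, and they may permit slow polynomial rates.

## A Mathematical Appendix

For a density $f\in\mathcal O$, let $f^\circ=f(\cdot+M[f])$ be its centered translate.

Call a map from a Euclidean region into $\mathcal S$ or $\mathbb R$ *regular* if it is smooth and if it and each of its partial derivatives are bounded in every norm. Bounded subsets of $\mathcal S$ are relatively compact, and balls are closed. By the chain rule (Hamilton (1982, Part I)), the composition of $M$ with a regular map into a ball is therefore regular. Translating a regular map by a regular real function also gives a regular map.

**Proof of Theorem 3.1** Extend $L_\beta$ to finite signed measures $\mu$. Let $(\varphi_j)$ be dense in $C_0(\mathbb R)$. Let $\mathcal C_j$ be the set of $\beta$ for which some $\mu$ has total variation at most one, $\int\varphi_j\,d\mu\ge1$, and $L_\beta\mu\equiv0$. Every noninjective structure belongs to some $\mathcal C_j$.

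For each $w$, the function $z\mapsto f_z(w-\tau(z))$ lies in $C_0(\mathbb R)$ and depends continuously on $\beta$ in the supremum norm. Weak-* compactness then shows that $\mathcal C_j$ is closed. It remains to show that structures that are injective on measures are dense.

Fix $\beta=(\tau,f)$ and a density $\chi\in\mathcal S$ whose Fourier transform has compact support. Put

$$g_z=(1-\epsilon\phi(z))\int f_z(\cdot-\epsilon y)\chi(y)\,dy+\epsilon\phi(z)\,\phi(\cdot),\qquad m(z)=M[g_z].$$

For small $\epsilon\ge0$ these are regular in $(z,\epsilon)$, and at $\epsilon=0$ they equal $f_z$ and $0$. So $\beta_\epsilon=(\tau,g^\circ)$ lies in $\mathcal B(\mathcal U)$ and tends to $\beta$, and $\tau-m$ is strictly increasing for small $\epsilon$.

Suppose $\epsilon>0$ and $L_{\beta_\epsilon}\mu=0$. Taking Fourier transforms at large frequencies $\xi$ removes the first term of $g_z$ and leaves

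$$\int e^{i\xi(\tau(z)-m(z))}\phi(z)\,d\mu(z)=0.$$

The left side is entire in $\xi$, so it vanishes identically. Since $\tau-m$ is one-to-one and $\phi>0$, we get $\mu=0$. □

Only the values of $M$ on densities matter, so from now on we replace $M[f]$ by $M[f/\int f]$. Balls are chosen inside the domains of both versions. Let $\psi_f$ and $B_f$ be the first and second derivatives of $M$ at $f$. Thus $\psi_f$ is a tempered distribution and $B_f$ is a symmetric bilinear form. Homogeneity of degree zero and translation equivariance give, at any density $f\in\mathcal O$,

$$\langle\psi_f,f\rangle=0,\qquad B_f(f,g)=-\langle\psi_f,g\rangle,\qquad\langle\psi_f,f'\rangle=-1. \tag{4}$$

Define $g^f=g+\langle\psi_f,g\rangle f'$ and $Q_f(g)=B_f(g^f,g^f)$. By (4), $g^f\in\ker\psi_f$ when $f$ is a density.

**Lemma A.1** *Under Assumption 2.2, at least one of the following holds.*

*(a) Every neighborhood of $f_*$ contains a strictly positive centered density $f_0$ such that $Q_{f_0}(g)\neq0$ for some $g\in C_c^\infty$ with $\int g=0$.*

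*(b) There are a tempered distribution $\psi$, which is not a polynomial, and $\lambda\in\mathbb R$ such that $\langle\psi,D_\alpha g\rangle=\alpha^\lambda\langle\psi,g\rangle$ for all $\alpha>0$ and $g\in\mathcal S$. A density $f$ near $f_*$ is centered if and only if $\langle\psi,f\rangle=0$.*

*(c) $M$ is an even-power center near $f_*$.*

**Proof of Lemma A.1** Suppose (a) fails. Any centered density is a limit of strictly positive centered densities, obtained by mixing with $f_*$ and recentering. By continuity, $Q_f(g)=0$ for all centered densities $f$ in a neighborhood $\mathcal V$ of $f_*$ and all $g\in\mathcal S$ with $\int g=0$. For such $f$ and any $g\in\ker\psi_f$, (4) gives

$$B_f(g,g)=Q_f\Big(g-f\!\int g\Big)=0.$$

By polarization, $B_f$ vanishes on $\ker\psi_f\times\ker\psi_f$.

Let $f$ be a centered density so close to $f_*$ that $F_t=((1-t)f_*+tf)^\circ$ stays in $\mathcal V$ for $0\le t\le1$. Since $M[F_t]=0$, we have $\partial_tF_t\in\ker\psi_{F_t}$. Hence, for every $g\in\mathcal S$,

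$$\frac d{dt}\langle\psi_{F_t},g\rangle=B_{F_t}(\partial_tF_t,\,g-g^{F_t})=-B_{F_t}(\partial_tF_t,F_t')\,\langle\psi_{F_t},g\rangle.$$

The coefficient does not depend on $g$. So $\psi_f$ is a positive multiple of $\psi\equiv\psi_{f_*}$, and $\langle\psi,f\rangle=0$ by (4).

It follows that, for every density $f$ near $f_*$, the number $M[f]$ is a small zero of $m\mapsto\langle\psi,f(\cdot+m)\rangle$. This function has derivative close to $-1$ for small $m$, so it has no other small zero. This proves the equivalence in (b).

Next, for a density $g\in\mathcal S$, differentiate

$$M[D_\alpha((1-t)f_*+tg)]=\alpha M[(1-t)f_*+tg]$$

at $t=0$. This gives $\langle\psi_{D_\alpha f_*},D_\alpha g\rangle=\alpha\langle\psi,g\rangle$. The identity extends to all $g\in\mathcal S$, because densities span a dense subspace. For $\alpha$ near one, $\psi_{D_\alpha f_*}$ is a positive multiple of $\psi$, so $\langle\psi,D_\alpha g\rangle=c(\alpha)\langle\psi,g\rangle$ with $c(\alpha)>0$. Composing dilations extends this to all $\alpha>0$, with $c$ continuous and multiplicative. Thus $c(\alpha)=\alpha^\lambda$.

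If $\psi$ is not a polynomial, (b) holds. Otherwise $\psi$ is a nonzero multiple of $u^\lambda$, and $\langle\psi,f_*\rangle=0$ forces $\lambda$ to be odd. Then $\int(u-M[f])^\lambda f(u)\,du=0$ for densities near $f_*$, which is (c). □

**Lemma A.2** *In cases (a) and (b), every neighborhood of $f_*$ contains a ball $\mathcal U$ with the following property. Fix a design satisfying Assumption 3.1, a structure $\beta=(\tau,f)\in\mathcal B(\mathcal U)$, an integer $s\ge N$, and $\iota\in\{0,1\}$. There is $\kappa>0$ such that, for every integer $K\ge2$ and all large $T$, there are $\beta^{\rm I},\beta^{\rm II}\in\mathcal B(\mathcal U)$ with*

$$\tau^{\rm I}=\tau,\qquad\tau^{\rm II}(z)=\tau(z)\pm T^{-\kappa}(2+\iota z/T).$$

*As $T\to\infty$, $|f^{\rm I}-f|_s+|f^{\rm II}-f|_s\to0$, and the two densities of a single observation differ by $O(T^{-K})$ in $L^1$.*

**Proof of Lemma A.2** Choose $\zeta\in C_c^\infty$ with $|\zeta|\le3/2$ and $\zeta(x)=x$ on $[-1,1]$. Put

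$$\delta=T^{-\kappa},\qquad b(z)=2+\iota\,\zeta(z/T).$$

Then $b\ge1/2$, $b$ is regular uniformly in $T\ge1$, and $b(z)=2+\iota z/T$ for $|z|\le T$. Also, $P(|Z|>T)=O(T^{-K})$.

*Case (a).* Choose $\mathcal U$ around $f_0$ so that its elements are positive on the support of $g$, and so that $Q_f(g)$ has one sign and is bounded away from zero on it. For small $|t|$, define

$$F(z,t)=(f_z+tg)^\circ,\qquad\bar F(z,t)=\frac1{2\pi}\int_0^{2\pi}F(z,t\cos\vartheta)\,d\vartheta.$$

Both are regular families of densities in $\mathcal U$. We have $\partial_tF(z,0)=g^{f_z}$. Differentiating $M[F(z,t)]=0$ twice therefore gives

$$\langle\psi_{f_z},\partial_t^2F(z,0)\rangle=-Q_{f_z}(g).$$

The family $\bar F$ is even in $t$, and $\partial_t^2\bar F(z,0)=\frac12\partial_t^2F(z,0)$. By Taylor's formula,

$$M[\bar F(z,t)]=t^2q(z,t),\qquad q(z,0)=-\tfrac14Q_{f_z}(g),$$

with $q$ regular. Let $\pm$ denote the sign of $q$.

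For small $|t|$, the map $t\mapsto t|q(z,t)|^{1/2}$ has derivative bounded away from zero, uniformly in $z$. Its inverse has the form $y\mapsto yR(z,y)$, with $R$ regular for $y$ in a fixed interval around zero. Set

$$\epsilon(z)=\sqrt{\delta b(z)}\;R\big(z,\sqrt{\delta b(z)}\big).$$

Then $M[\bar F(z,\epsilon(z))]=\pm\delta b(z)$, and $\epsilon$ and each of its derivatives are $O(\sqrt\delta)$. Take $\kappa=2s+2$ and

$$f_z^{\rm I}=F(z,\epsilon(z)\cos Tz),\qquad f_z^{\rm II}=\bar F(z,\epsilon(z))^\circ.$$

These are regular families of centered densities. They are within $O(\sqrt\delta\,T^s)=O(1/T)$ of $f$ in $|\cdot|_s$, so both structures lie in $\mathcal B(\mathcal U)$ for large $T$.

For $|z|\le T$, the density of $Y_2^*$ at $w$ given $Z=z$ under $\beta^{\rm II}$ is $\bar F(z,\epsilon(z))(w-\tau(z))$. Expand

$$F(z,\epsilon(z)\cos\vartheta)-\bar F(z,\epsilon(z))=\sum_{j\ne0}\Phi_j(z)e^{ij\vartheta}.$$

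The series converges absolutely, and the coefficients $\Phi_j$ are regular uniformly in $j$ and $T$. The $L^1$ distance between the observed densities is at most

$$2P(|Z|>T)+\sum_{j\ne0}\iint\Big|\int e^{ijTz}f_{VZ}(v,z)\,\Phi_j(z)(w-\tau(z))\,dz\Big|\,dw\,d\nu(v).$$

Integrate by parts $K$ times in $z$. By Assumption 3.1(iii), the $j$th term is at most $C_K|jT|^{-K}$. The total is $O(T^{-K})$.

*Case (b).* Choose $\mathcal U$ around $f_*$ so that the equivalence in (b) holds on it and its elements are positive on $[-1,1]$. Since $\psi$ is not a polynomial, $\psi^{(K)}\ne0$. So there is $\xi\in C_c^\infty$ with $\langle\psi,\xi^{(K)}\rangle=1$. Put

$$\Delta(u)=T^{\lambda+1}\xi^{(K)}(Tu),\qquad a(z)=\langle\psi,f_z(\cdot+\delta b(z))\rangle.$$

Then $\int\Delta=0$, and homogeneity gives $\langle\psi,\Delta\rangle=1$. Since $\langle\psi,f_z\rangle=0$, the function $a$ and each of its derivatives are $O(\delta)$.

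Take $\kappa=s+|\lambda|+2$, $\beta^{\rm I}=\beta$, the plus sign in $\tau^{\rm II}$, and

$$f_z^{\rm II}=f_z(\cdot+\delta b(z))-a(z)\Delta.$$

We have $|f^{\rm II}-f|_s=O(\delta T^{s+|\lambda|+1})=O(1/T)$, so $f_z^{\rm II}\in\mathcal U$ for large $T$. It is nonnegative because $\Delta$ is eventually supported in $[-1,1]$. It integrates to one and is annihilated by $\psi$. Hence $\beta^{\rm II}\in\mathcal B(\mathcal U)$ for large $T$.

For $|z|\le T$, the first term of $f_z^{\rm II}$, evaluated at $w-\tau^{\rm II}(z)$, equals $f_z(w-\tau(z))$. The $L^1$ distance is therefore at most

$$2P(|Z|>T)+\iint\Big|\int f_{VZ}(v,z)\,a(z)\,\Delta(w-\tau^{\rm II}(z))\,dz\Big|\,dw\,d\nu(v).$$

Now

$$\Delta(w-\tau^{\rm II}(z))=T^{\lambda+1}(-T\tau_1^{\rm II})^{-K}\,\partial_z^K\,\xi\big(T(w-\tau^{\rm II}(z))\big).$$

Integrating by parts $K$ times bounds the last integral by $O(\delta T^{\lambda-K})=O(T^{-K})$. □

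**Proof of Theorem 3.2** By Lemma A.1, we can take $\mathcal U$ from Lemma A.2. Let $\ell_n(\beta)$ be the estimation error in question, and set

$$\mathcal E_{\eta,m}=\big\{\beta\in\mathcal B(\mathcal U):P_\beta(\ell_n(\beta)>n^{-\eta})\le1/3\ \text{ for all }n\ge m\big\}.$$

The map $\beta\mapsto P_\beta$ is continuous in total variation, and for fixed data $\ell_n(\beta)$ is continuous in $\beta$. By Fatou's lemma, $\mathcal E_{\eta,m}$ is closed. It suffices to show that it has empty interior, because the complement of $\bigcup_{j,m}\mathcal E_{1/j,m}$ is then the required residual set.

Suppose $\beta$ is an interior point. For some $s\ge N$, the set $\mathcal E_{\eta,m}$ contains every structure close enough to $\beta$ in $\tau$ and $|\cdot|_s$. Apply Lemma A.2 with $K>2(\kappa+1)/\eta$. For large $T$, both $\beta^{\rm I}$ and $\beta^{\rm II}$ lie in $\mathcal E_{\eta,m}$. We claim that, for some $c>0$ and all values of the data,

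$$\ell_n(\beta^{\rm I})+\ell_n(\beta^{\rm II})\ge cT^{-\kappa-1}. \tag{5}$$

For (i), take $\iota=1$. Then (5) holds because $\theta_0$ is a nonzero constant divided by $\tau_1$.

For (ii), take $\iota=0$. Put $r(x)=E[Y_1\mid X=x]$ and

$$\tilde h(x)=\int\hat h_n\big(\tau(\pi_0+\pi_1x+\sigma u)\big)\phi(u)\,du,\qquad d=\pm\frac{2T^{-\kappa}}{\tau_1\pi_1}.$$

The two errors are the $L^2(P_X)$ norms of $\tilde h-r$ and $\tilde h(\cdot+d)-r$. The function $r$ is smooth on $(0,1)$ by normality and nonconstant by Assumption 3.1(ii). Choose a nondegenerate compact interval $I\subset(0,1)$ on which $r'\ne0$. By the triangle inequality and the lower bound on the density of $X$, the sum of the errors is at least a constant times $\|r(\cdot+d)-r\|_{L^2(I)}$. This is at least a constant times $|d|$, which proves (5).

Now let $n=\lfloor T^{K/2}\rfloor$. The two distributions of the sample differ by $O(nT^{-K})\to0$ in total variation. By (5) and the choice of $K$, the events $\{\ell_n(\beta^{\rm I})\le n^{-\eta}\}$ and $\{\ell_n(\beta^{\rm II})\le n^{-\eta}\}$ are disjoint for large $T$. Each has probability at least $2/3$ under its own distribution, which is a contradiction. □

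**Proof of Theorem 3.3** Let $Z$ have a density $f_Z\in C^\infty(\mathbb R)$ that is positive exactly on $(0,1)$. For $J\ge1$, let $\mathcal W_J\subset L^2(f_Z)$ be the span of $\cos j\pi z$ and $z\cos j\pi z$ for $0\le j\le J$. Let $\Pi_J$ be the orthogonal projection on $\mathcal W_J$, and let $\mathcal N_J=\{\mu\in C_c^\infty(0,1):\Pi_J\mu=0\}$.

The map $\mu\mapsto\Pi_J(z^2\mu)$ takes $\mathcal N_J$ onto $\mathcal W_J$. Indeed, suppose $\omega\in\mathcal W_J$ is orthogonal to its range. Then $z^2\omega$ annihilates $\mathcal N_J$, which is the common kernel of the finitely many functionals given by a basis of $\mathcal W_J$. So $z^2\omega\in\mathcal W_J$. The functions $z^l\cos j\pi z$ are linearly independent, and hence $\omega=0$.

Fix a linear right inverse $R_J:\mathcal W_J\to\mathcal N_J$. Choose increasing numbers $T_J\ge J$ such that $\|R_J\Pi_Ja\|_{C^J}\le T_J\sup|a|$ for all bounded $a$.

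Given $Z=z$, let $Y_1$ be Bernoulli with mean $z$. Independently, let $X$ have density

$$1+\sum_{j\ge1}\epsilon_j\cos(j\pi x)\cos(j\pi z),\qquad0\le x\le1.$$

Choose $\epsilon_j>0$ with $\sum_j\epsilon_j<1$ and $\sum_{j>J}\epsilon_j\le e^{-T_J}$ for all $J\ge1$. The term $j=1$ contributes a strictly increasing function to $E[X\mid Z=z]$. Taking the later $\epsilon_j$ small enough therefore gives $\operatorname{Cov}(Y_1,X)=\operatorname{Cov}(Z,X)>0$. The coefficients decay exponentially, so Assumption 3.1 holds. Both operators are one-to-one because the cosines are complete and no $\epsilon_j$ vanishes.

By Theorem 3.2, it remains to treat $M=M_{p+1}$ near $f_*$ with $p\ge3$ odd. Choose $\mathcal U$ around $f_*$ so that this equality holds on its densities and its elements are positive on $[-6,6]$. Fix $\beta=(\tau,f)\in\mathcal B(\mathcal U)$, $s\ge N$, and $b\in C_c^\infty(-1,2)$ with $b(z)=z$ on $[0,1]$. For $J\ge s$, put $T=T_J$, $\delta=T^{-2}$, $\tau^{\rm II}(z)=\tau(z)+\delta z$, and

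$$a(z)=\int u^pf_z(u+\delta b(z))\,du,\qquad\mu_2=R_J\Pi_Ja,\qquad\mu_0=a-z^2\mu_2.$$

Both $\mu_0$ and $\mu_2$ are supported in $(-1,2)$, are orthogonal to $\mathcal W_J$, and have $C^s$ norm $O(1/T)$.

By prescribing moments of orders $0,\ldots,p$, choose $\chi_0,\chi_2\in C_c^\infty(0,1)$, bounded in $\mathcal S$ as $J\to\infty$, such that

$$\int(w-\tau^{\rm II}(z))^p\chi_l(w)\,dw=z^l\quad\text{for all }z,\qquad l=0,2.$$

Since $p>2$, comparing coefficients of $z^p$ gives $\int\chi_l=0$. Define

$$f_z^{\rm II}(u)=f_z(u+\delta b(z))-\sum_{l=0,2}\mu_l(z)\,\chi_l(u+\tau^{\rm II}(z)).$$

This function has integral one and $p$th moment $a-\mu_0-z^2\mu_2=0$. The correction is supported in $|u|\le6$, and $|f^{\rm II}-f|_s=O(1/T)$. So $\beta^{\rm II}\in\mathcal B(\mathcal U)$ for large $J$.

For $z\in[0,1]$, the conditional densities of $Y_2^*$ under $\beta$ and $\beta^{\rm II}$ differ by $\sum_l\mu_l(z)\chi_l(w)$. For every $v$, the function $f_{VZ}(v,\cdot)/f_Z$ is uniformly within $e^{-T}$ of an element of $\mathcal W_J$. The observed densities therefore differ by $O(e^{-T})$ in $L^1$, while the slopes differ by at least $cT^{-2}$. The proof of Theorem 3.2(i) now applies along $T=T_J$, with $\beta^{\rm I}=\beta$ and $\kappa=1$. □

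**Lemma A.3** *Let $X$ have a density bounded away from zero and infinity on $[0,1]$. Let $R$ have bounded conditional variance and a Lipschitz regression function $r_R$ given $X$. Its nearest-neighbor interpolant $\tilde R$ satisfies*

$$E\Big(\int_0^1\omega\,(\tilde R-r_R)\,dx\Big)^2\le\frac Cn\int_0^1\omega^2\,dx\quad\text{for all }\omega\in L^2[0,1].$$

**Proof of Lemma A.3** Let $I_i$ be the set of points nearest to $X_i$, and let $l(x)\le1$ be the length of the cell containing $x$. Given the instruments, the variance is at most $C\sum_i(\int_{I_i}\omega)^2$, and the squared bias is at most $C(\int l|\omega|)^2$. By the Cauchy–Schwarz inequality, both are at most $C\int l\omega^2$.

If $l(x)>2t$, one of $[x-t,x]$ and $[x,x+t]$ lies in $[0,1]$ and contains at most one observation. This has probability at most $2(1+Cnt)e^{-c(n-1)t}$. Integrating in $t$ gives $E\,l(x)\le C/n$ uniformly in $x$. □

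**Proof of Theorem 4.1** (i) Let $Sg(x)=E[g(Y_2)\mid X=x]$. This is a normal convolution, so it extends to tempered distributions. It satisfies $\partial_xSg=\pi_1Sg'$ and Stein's identity

$$S(yg)=(\pi_0+\pi_1x)Sg+\sigma^2Sg'.$$

Consequently,

$$(\gamma_1+\gamma_2x+\gamma_3\partial_x)S=S\tilde A_c,\qquad\tilde A_c=y+c_1+c_2y+c_3\partial_y,$$

where

$$c=\big(\gamma_1-\gamma_2\pi_0/\pi_1,\ \ \gamma_2/\pi_1-1,\ \ \gamma_3\pi_1-\gamma_2\sigma^2/\pi_1\big)$$

is an invertible linear function of $\gamma-\gamma^0$.

By Assumption 2.1(i), $E[Y_1^i(Y_2^*)^{p-j}\mid X]=S(H_im_{p-j})$. Let $G_i$ be $\hat G_i$ with these regression functions in place of the interpolants. The first $p-1$ derivatives of $\omega_t$, and $\omega_t$ itself, vanish at both endpoints. Integration by parts gives

$$G_i(\gamma,t)=\int_0^1\omega_t\,S(\Lambda_cH_i)\,dx,\qquad\Lambda_cH=\sum_{j=0}^p\binom pj(-\tilde A_c)^j(m_{p-j}H).$$

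The map $g\mapsto(\int\omega_tSg)_{t\in[0,1]}$ is one-to-one on tempered distributions. Indeed, if these integrals vanish, uniqueness of Laplace transforms gives $Sg=0$ on $[0,1]$. Analyticity gives $Sg\equiv0$, and the Fourier transform gives $g=0$.

We first show that $G(\gamma)=0$ exactly when $c=0$. If $c_3=0$, then

$$\Lambda_cH(y)=H(y)\,E[(Y_2^*-y-c_1-c_2y)^p\mid Y_2=y].$$

This vanishes when $c=0$. Since $p$ is odd, it vanishes for $H=1$ only when $c=0$.

If $c_3\ne0$, suppose $H$ is continuous and $\Lambda_cH=0$. Define

$$g_0=H,\qquad g_l=-\tilde A_cg_{l-1}+\binom plm_lg_0,\quad l=1,\ldots,p.$$

Then $g_p=\Lambda_cH=0$. Working down from $l=p$ shows that each distribution $g_{l-1}$ is continuously differentiable. So $(g_0,\ldots,g_{p-1})$ solves a homogeneous first-order linear system with continuous coefficients that do not depend on $H$. Its solution space has dimension $p$. By Assumption 4.3, $\Lambda_c$ cannot annihilate all of $H_0,\ldots,H_p$.

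We next show that the derivative of $G$ at $\gamma^0$ is one-to-one. The part of $\tilde A_c^j$ that is linear in $c$ is

$$jy^{j-1}(c_1+c_2y+c_3\partial_y)+c_3\binom j2y^{j-2}.$$

The linear part of $\Lambda_cH$ is therefore

$$-p\,v(y)\big\{(c_1+c_2y)H+c_3H'\big\}+c_3\,\zeta(y)H,$$

where $v(y)=E[(Y_2^*-y)^{p-1}\mid Y_2=y]>0$ and $\zeta$ is a continuous function that does not depend on $H$. If this expression vanishes for both $H=1$ and $H=h_0$, then $c_3vh_0'=0$. Since $h_0$ is nonconstant, $c_3=0$, and then $c_1=c_2=0$.

These two facts and the compactness of $\Gamma$ give $\|G(\gamma)\|\ge C^{-1}|\gamma-\gamma^0|$ on $\Gamma$. Both $G$ and $\hat G$ are polynomials in $\gamma$. By Assumption 4.2(i) and normality, Lemma A.3 applies to each coefficient, so $\sup_\Gamma\|\hat G-G\|=O_p(n^{-1/2})$. Hence

$$|\hat\gamma-\gamma^0|\le C\|G(\hat\gamma)\|\le2C\sup_\Gamma\|\hat G-G\|=O_p(n^{-1/2}).$$

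The rate for $\hat\theta_n$ follows from $\theta_0=\operatorname{Cov}(Y_1,X)/(\pi_1\operatorname{Var}X)$.

(ii) The function $r=Sh_0$ is entire. By Bernstein's approximation theorem, its distance on $[0,1]$ from the polynomials of degree $J$ is $O(\varrho^{-J})$ for every $\varrho>1$. Applying Lemma A.3 to an orthonormal basis of the polynomials of degree at most $\log n$ gives $\|\hat r-r\|_{L^2}=O_p(\sqrt{\log n/n})$.

Differentiating the normal density in its parameters and using (i) gives $\sup_{h\in\mathcal H}\|(\hat S-S)h\|_{L^2}=O_p(n^{-1/2})$. By the definition of $\hat h_n$,

$$\|S\hat h_n-r\|_{L^2}\le2\|\hat r-r\|_{L^2}+2\sup_{h\in\mathcal H}\|(\hat S-S)h\|_{L^2}+1/n.$$

Since the density of $X$ is bounded, $\|\hat h_n-h_0\|_w\le C\|S\hat h_n-r\|_{L^2}$. □
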